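\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newcommand{\vp}{{\mathbf p}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\cE}{{\mathcal E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the worst rate of convergence for an $M|M|S$ queue with state- and time-dependent catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study how much catastrophes can slow down convergence to the limiting regime. All intensities are assumed bounded. For a homogeneous ergodic birth-death process, the infimum of the decay parameter over all state-dependent, time-independent catastrophe rates equals $\min(\gamma,\theta)$. Here $\gamma$ is the spectral gap and $\theta$ is the decay rate of the passage time down to state $1$. For a stable $M|M|S$ queue the infimum stays the same when the catastrophe rates may also depend on time. For general birth-death processes it need not. Catastrophes can slow down a stable $M|M|S$ queue only if $S\ge4$, and then exactly for an interval of loads.

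\section{Introduction}

The speed at which a birth-death process forgets its initial state is well understood, see \cite{vd,chen} for the homogeneous theory, \cite{gg} for the $M|M|S$ queue, and \cite{z95} for the logarithmic norm method in the inhomogeneous case. A catastrophe is a jump to the empty state. If its rate does not depend on the queue length, then this rate is simply added to the rate of convergence, see, for instance, \cite{rose}.

Catastrophe rates $\xi_k(t)$ that depend on the queue length $k$ were considered in \cite{z09,zkk}. The exponent in Theorem 1 of \cite{zkk} is nondecreasing in each $\xi_k$, which suggests that catastrophes can only help. The later bounds of \cite{z17,z20} use diagonal weights, and their exponent never exceeds $\inf_k\xi_k(t)$. One can also dominate the queue by the queue without catastrophes and wait until the latter empties, in the manner of \cite{lmt}. This gives the decay rate of the busy period, which is not sharp in general. The obstacle to sharp results is that catastrophes destroy both reversibility and stochastic monotonicity. For the related model of a diffusion restarted from the boundary, it was shown in \cite{kw} that non-real eigenvalues can push the spectral gap below the principal Dirichlet eigenvalue.

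Here we fix the arrival and service rates and ask what rate of convergence is guaranteed {\it whatever the catastrophe rates are}. We have not found this question in the literature. Theorem \ref{t1} answers it for ergodic birth-death processes when all rates are bounded and constant in time. The worst case is either no catastrophes at all, or frequent catastrophes in state $1$ alone. Theorem \ref{t2} gives the exact worst case at each moment for fully inhomogeneous processes with $\lambda_0(t)\ge\mu_2(t)$. Theorem \ref{t3} treats every stable $M|M|S$ queue with state- and time-dependent catastrophes, and Corollary \ref{c1} says when a slowdown is possible. We finish with two examples. The first shows that the slowdown can be very large, so that Theorem 1 of \cite{zkk} does not hold as stated for state-dependent rates. The second shows that periodic catastrophes can be worse than all constant ones.

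Let $X(t)$, $t\ge0$, be a birth-death-catastrophe process on $\{0,1,\dots\}$ with birth, death and catastrophe rates $\lambda_k(t)$, $\mu_k(t)$, $\xi_k(t)$, where $\mu_0=\xi_0=0$. A finite state space $\{0,\dots,N\}$, $N\ge2$, is also allowed; then $\lambda_N=0$ and terms with larger indices are omitted. The rates are measurable, and
$$
\lambda_k(t)+\mu_k(t)+\xi_k(t)\le L<\infty ,
$$
where $L$ may depend on $\xi=(\xi_k)$. The forward Kolmogorov system is
\begin{equation}\label{kolm}
\frac{d\vp}{dt}=\bigl(A_0(t)+C(t)\bigr)\vp .
\end{equation}
Here $A_0(t)$ is the transposed intensity matrix of the process $\bar X(t)$ without catastrophes, and $C(t)\ve_k=\xi_k(t)(\ve_0-\ve_k)$. By $T$ denote the first time when $\bar X(t)=1$. The symbols $\Pr_k$ and ${\sf E}_k$ refer to $\bar X(0)=k$.

A difference $\vz$ of two probability solutions of (\ref{kolm}) has $z_0=-\sum_{k\ge1}z_k$. With this substitution it satisfies $d\vz/dt=B(t)\vz$, where
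\begin{equation}\label{B}
(B\vz)_k=\lambda_{k-1}z_{k-1}-(\lambda_k+\mu_k+\xi_k)z_k+\mu_{k+1}z_{k+1},\qquad k\ge1 .
\end{equation}
Thus adding the same function $\varepsilon(t)$ to all $\xi_k(t)$, $k\ge1$, replaces $B$ by $B-\varepsilon I$ and multiplies $\vz(t)$ by $\exp(-\int_0^t\varepsilon)$. We call this known fact the {\it shift property}, and put $\xi_*(t)=\inf_{k\ge1}\xi_k(t)$.

Let $\|\cdot\|$ be the $l_1$-norm. Let $\vp^k(t)$ and $E(t,k)$ be the distribution and the mean of $X(t)$ given $X(0)=k$, and put
$$
\Delta_k(t)=\|\vp^k(t)-\vp^0(t)\| .
$$
The process is {\it weakly ergodic} if $\Delta_k(t)\to0$ for all $k$. It has the {\it limiting mean} if $E(t,k)-E(t,0)\to0$ for all $k$. Its {\it decay parameter} is
$$
\beta(\xi)=\sup\{\alpha:\ \Delta_k(t)=O(e^{-\alpha t})\ \mbox{for every } k\}.
$$

\section{Ergodicity bounds for constant rates}

In this section all rates are constant, and $\bar X$ is irreducible with stationary distribution $\pi$. Put $Q=A_0^T$, $\pi(f)=\sum\pi_kf_k$ and $\cE(f)=\sum\pi_k\lambda_k(f_{k+1}-f_k)^2$. Consider the following infima over $f\in l_2(\pi)$:
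\begin{equation}\label{gt}
\gamma=\inf_{f\ne{\rm const}}\frac{\cE(f)}{\Var_\pi f},\qquad
\theta=\inf_{f\ne0,\ f_0=f_1=0}\frac{\cE(f)}{\pi(f^2)},\qquad
\beta_*=\min(\gamma,\theta).
\end{equation}
So $\gamma$ is the spectral gap of $\bar X$. The number $\theta$ is the bottom of the spectrum of $-Q_2$, where $Q_2$ is the restriction of $Q$ to the states $k\ge2$. Equivalently, $\theta$ is the exponential decay rate of $\Pr_k(T>t)$, $k\ge2$.

Recall that $\beta(0)=\gamma$, see \cite{vd,chen}. Indeed, for $v=\ve_k/\pi_k-\ve_0/\pi_0$ we have $\Delta_k(t)\le\|e^{tQ}v\|_{l_2(\pi)}$ and $\langle v,e^{tQ}v\rangle_\pi\le{\rm const}\cdot\Delta_k(t)$. These vectors span a dense subspace of the functions with zero mean, so the spectral theorem gives the equality.

For $0<\alpha<\beta_*$ put
$$
F_k={\sf E}_ke^{\alpha T},\qquad Y_k=\sum_{j\ge k}\pi_jF_j,\qquad k\ge1 .
$$
On the states $k\ge2$ we have $F-1=\alpha(-Q_2-\alpha)^{-1}1$. Hence $F\in l_2(\pi)$ and
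\begin{equation}\label{F}
\lambda_kF_{k+1}+\mu_kF_{k-1}=(\lambda_k+\mu_k-\alpha)F_k,\qquad k\ge2 .
\end{equation}
Also $1=F_1<F_2<\dots$ by the strong Markov property.

\begin{lemma}\label{l1}
We have $\alpha Y_k=\pi_k\mu_k(F_k-F_{k-1})$ for $k\ge2$, and
\begin{equation}\label{slack}
\mu_1\pi_1+(\lambda_0-\alpha)Y_1>0 .
\end{equation}
\end{lemma}

{\bf Proof.} Define $F_0$ so that (\ref{F}) holds for $k=1$. Summing $\pi_j(QF)_j=-\alpha\pi_jF_j$ over $j\ge k$, we get the first claim for all $k\ge1$. The case $k=1$ shows that $F_0<F_1$ and that the left side of (\ref{slack}) equals $\lambda_0\pi(F)$. The function $(Q+\alpha)F$ vanishes outside state $0$ and has mean $\alpha\pi(F)$. Taking its scalar product with $F$, we obtain
$$
\cE(F)-\alpha\Var_\pi F=\alpha\,\pi(F)\,\bigl(\pi(F)-F_0\bigr).
$$
The left side is positive since $\alpha<\gamma$, and $\pi(F)>F_0$. Hence $\pi(F)>0$. $\Box$

\smallskip

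Let $l_{1F}$ be the space of complex sequences $(z_1,z_2,\dots)$ with the norm $\sum F_k|z_k|$. By (\ref{F}), the operator $B$ is bounded in this space. The main step is to exclude slow oscillating solutions.

\begin{lemma}\label{l2}
If $\xi_1>0$, then $B$ has no eigenvalue with real part $-\alpha$ in $l_{1F}$.
\end{lemma}

{\bf Proof.} Let $B\vz=-(\alpha+\ii\omega)\vz$, $\vz\ne0$. We may assume that $\omega\ge0$, and that $\vz$ is real if $\omega=0$. Put
$$
\psi_k=\frac{z_k}{\pi_kF_k},\qquad m_k=\pi_kF_k^2,\qquad k\ge1,
$$
and, for $k\ge2$,
$$
c_k=\pi_k\mu_kF_{k-1}F_k,\qquad
J_k=c_k(\psi_{k-1}-\psi_k)=\lambda_{k-1}F_kz_{k-1}-\mu_kF_{k-1}z_k .
$$
Then $J_k\to0$ (in the finite case $J_{N+1}=0$). From (\ref{B}) and (\ref{F}) we have
\begin{equation}\label{J}
J_k=J_{k+1}+(\xi_k-\ii\omega)m_k\psi_k
\end{equation}
for $k\ge2$. Define $J_1$ by the same formula.

For $k\ge2$ equation (\ref{J}) implies $(c_k+c_{k+1})|\psi_k|\le c_k|\psi_{k-1}|+c_{k+1}|\psi_{k+1}|$. Thus the sequence $c_k(|\psi_k|-|\psi_{k-1}|)$ is nondecreasing. Its modulus is at most $|J_k|\to0$, so $|\psi_k|$ is nonincreasing, and we can normalize $\psi_1=1$. Next,
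$$
J_k\bar\psi_k=J_{k+1}\bar\psi_{k+1}+|J_{k+1}|^2/c_{k+1}+(\xi_k-\ii\omega)m_k|\psi_k|^2 ,
$$
and $J_k\bar\psi_k\to0$. Therefore
\begin{equation}\label{quad}
\re(J_k\bar\psi_k)\ge0,\qquad \im(J_k\bar\psi_k)\le0,\qquad \re J_1>0 .
\end{equation}

Let $\mathbb H=\{\eta:|\eta|\le1,\ \im\eta\ge0\}$. Fix $\zeta\in\mathbb H$ and $n\ge2$, and put
$$
G_k=G_k^n=J_n+\zeta\sum_{j=k}^{n-1}\xi_jm_j\psi_j,\qquad 1\le k\le n .
$$
We claim that
\begin{equation}\label{inv}
|G_k|\le|J_k|,\qquad
\re(\bar\eta\,G_k\bar\psi_k)\le\re(J_k\bar\psi_k)\quad\mbox{for all }\eta\in\mathbb H .
\end{equation}
For $k=n$ this follows from (\ref{quad}). Suppose it holds for $k+1$. Since $\psi_k=\psi_{k+1}+J_{k+1}/c_{k+1}$, the two inequalities together give
\begin{equation}\label{mid}
\re(\bar\eta\,G_{k+1}\bar\psi_k)\le\re(J_{k+1}\bar\psi_{k+1})+|J_{k+1}|^2/c_{k+1}=\re(J_{k+1}\bar\psi_k).
\end{equation}
As $\re(\bar\eta\zeta)\le1$, this yields the second inequality in (\ref{inv}). For the first one, write
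\begin{align*}
|J_k|^2-|G_k|^2={}&\bigl(|J_{k+1}|^2-|G_{k+1}|^2\bigr)
+2\xi_km_k\re\bigl(J_{k+1}\bar\psi_k-\bar\zeta G_{k+1}\bar\psi_k\bigr)\\
&-2\omega m_k\im(J_{k+1}\bar\psi_{k+1})
+\bigl((1-|\zeta|^2)\xi_k^2+\omega^2\bigr)m_k^2|\psi_k|^2 .
\end{align*}
All four terms are nonnegative by the induction hypothesis, (\ref{mid}) and (\ref{quad}). This proves (\ref{inv}).

By (\ref{J}), $G_1^n=J_1-\sum_{k<n}((1-\zeta)\xi_k-\ii\omega)F_kz_k$. This sum converges absolutely as $n\to\infty$. Average $G_1^n$ with the weights $1/F_{n-1}-1/F_n$, $n\ge2$, giving the remaining weight $\inf_n 1/F_n$ to the complete sum. The $k$-th term receives total weight $1/F_k$. Hence the number
$$
G=J_1-\sum_{k\ge1}\bigl((1-\zeta)\xi_k-\ii\omega\bigr)z_k
$$
satisfies
\begin{equation}\label{G}
|G|\le|J_1|,\qquad \re G\le\re J_1 .
\end{equation}

On the other hand, summing the coordinates of the eigenvalue equation, we get
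\begin{equation}\label{sum}
\mu_1\pi_1+\sum_{k\ge1}(\tau+\xi_k-\ii\omega)z_k=0,\qquad \tau=\lambda_0-\alpha .
\end{equation}
We show that this is impossible.

If $\tau\le0$, take $\zeta=0$. By (\ref{G}) and $|z_k|\le\pi_kF_k$, the real part of the left side of (\ref{sum}) is at least $\mu_1\pi_1+\tau Y_1$. This is positive by (\ref{slack}).

If $\tau>0$ and $\omega=0$, then (\ref{quad}) gives $\psi_{k-1}\psi_k\ge\psi_k^2$. So all $z_k\ge0$, and the left side of (\ref{sum}) is positive.

If $\tau>0$ and $\omega>0$, take $\zeta=\tau/(\tau-\ii\omega)\in\mathbb H$. Multiplying (\ref{sum}) by $1-\zeta$, we get $G=J_1+(1-\zeta)\mu_1\pi_1$. Both $J_1$ and $1-\zeta$ have positive real part and nonpositive imaginary part. Hence $|G|>|J_1|$, contrary to (\ref{G}). $\Box$

\begin{theorem}\label{t1}
Let $\bar X$ be an irreducible ergodic birth-death process with bounded constant rates. Then
\begin{equation}\label{main}
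\inf_\xi\beta(\xi)=\min(\gamma,\theta),
\end{equation}
where the infimum is over all bounded sequences of constants $\xi_k\ge0$. The infimum does not change if we require $\xi_k=0$ for $k\ge2$.
\end{theorem}

{\bf Proof.} The bound $\beta(\xi)\ge\beta_*$ is trivial if $\beta_*=0$. Otherwise let $0<\alpha<\beta_*$. Replace the first row and the first column of $B$ by those of $-\alpha I$. By (\ref{F}), the resulting operator has logarithmic norm at most $-\alpha$ in $l_{1F}$. It differs from $B$ by an operator of rank at most two. By the Fredholm alternative, any spectral point of $B$ with real part $-\alpha+\varepsilon$, $\varepsilon>0$, is an eigenvalue. Adding $\varepsilon$ to all $\xi_k$, we would then contradict Lemma \ref{l2}. Therefore the spectral radius of $e^B$ is at most $e^{-\alpha}$, and $\beta(\xi)\ge\alpha$.

Conversely, $\beta(0)=\gamma$. Now let $\xi_1=n$ and $\xi_k=0$ for $k\ge2$. Then $X$ is a birth-death process, so $\beta(\xi)$ is its spectral gap. Its stationary probabilities for $k\ge1$ are $\varepsilon_n\pi_k$, where $\varepsilon_n\to0$. A function with $f_0=f_1=0$ has Dirichlet form $\varepsilon_n\cE(f)$ and variance at least $\varepsilon_n(1-\varepsilon_n)\pi(f^2)$. Hence $\beta(\xi)\le\theta/(1-\varepsilon_n)\to\theta$. $\Box$

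\section{Ergodicity bounds for time-dependent rates}

We begin with a general statement, in which all rates may depend on time. Its proof refines the domination argument of \cite{lmt}.

\begin{theorem}\label{t2}
Let $\lambda_0(t)\ge\mu_2(t)$ for all $t\ge0$ $($large arrival rates$)$. Then for any $k\ge2$ and $t\ge0$
\begin{equation}\label{exact}
\sup_\xi\Delta_k(t)=2\,e^{-\int_0^t\xi_*(s)\,ds}\;{\Pr}_k(T>t),
\end{equation}
where the supremum is over all bounded catastrophe rates with a given infimum $\xi_*(\cdot)$.
\end{theorem}

{\bf Proof.} By the shift property we may take $\xi_*=0$. Drive all processes by the same independent Poisson clocks. One clock, of rate $\mu_2(t)$, sends both $0$ and $2$ to $1$. Another, of rate $\lambda_0(t)-\mu_2(t)$, sends $0$ to $1$. Every other birth, death or catastrophe transition has a clock of its own, and $\bar X$ ignores the catastrophe clocks.

Birth and death clocks act as nondecreasing maps of the state space, and catastrophes only lower $X$. So if $\bar X(0)=k$, all copies of $X$ started in $\{0,\dots,k\}$ stay at or below $\bar X$. At time $T$ the first clock rings while $\bar X=2$, and all copies meet in state $1$. Hence for $j\le k$
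\begin{equation}\label{coup}
\Delta_j(t)\le2\,{\Pr}_k(T>t),\qquad |E(t,j)-E(t,0)|\le{\sf E}_k[\bar X(t);\,T>t].
\end{equation}

Now let $\xi_1=n$ and $\xi_j=0$ for $j\ge2$, and let $L_0$ bound the birth and death rates. If $X(0)=k$, then $\Pr\{X(t)\ge2\}\ge\Pr_k(T>t)$. If $X(0)=0$, then $p_1'\le L_0-np_1$, so $p_1\le L_0/n$ and $\Pr\{X(t)\ge2\}\le L_0^2t/n$. Letting $n\to\infty$, we obtain (\ref{exact}). $\Box$

\smallskip

For the rest of this section $\bar X$ is a stable $M|M|S$ queue:
$$
\lambda_k=\lambda>0,\qquad \mu_k=\min(k,S)\mu,\qquad \varrho=\frac{\lambda}{S\mu}<1 .
$$
The operator $-Q$ is unitarily equivalent to the Jacobi matrix with diagonal entries $\lambda+\mu_k$ and off-diagonal entries $-\sqrt{\lambda\mu_{k+1}}$. These are eventually constant, so the essential spectra of $-Q$ and $-Q_2$ begin at $\sigma=(\sqrt{S\mu}-\sqrt\lambda)^2$. As $\cE$ vanishes only on constants, $\gamma$ and $\theta$ lie in $(0,\sigma]$.

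\begin{theorem}\label{t3}
A stable $M|M|S$ queue with arbitrary bounded catastrophe rates $\xi_k(t)$ is weakly ergodic and has the limiting mean. For all $k\ge1$ and $t\ge0$,
\begin{equation}\label{b1}
\Delta_k(t)\le4k\varrho^{1-k}\,e^{-\beta_*t-\int_0^t\xi_*(s)\,ds},
\end{equation}
\begin{equation}\label{b2}
|E(t,k)-E(t,0)|\le2S^Sk\varrho^{1-k}\,e^{-\beta_*t-\int_0^t\xi_*(s)\,ds}.
\end{equation}
For any prescribed $\xi_*(\cdot)$, the number $\beta_*$ in $(\ref{b1})$ cannot be increased, even if the constant factor may depend on $k$ and $\xi$.
\end{theorem}

For $\lambda\ge2\mu$ this will follow from (\ref{coup}). For $\lambda<2\mu$ we split the difference of two distributions into pieces with one change of sign. A catastrophe breaks such a piece into two, and we construct a functional whose total value does not grow under this breaking. We use weighted tail sums, as in \cite{z95}, and elementary cases of the variation diminishing property, see \cite{karlin}.

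Fix $0<\alpha<\beta_*$. Put $a_1=0$, $b_1=\lambda+\mu-\alpha$, and
$$
a_k=\lambda Y_{k-1}/Y_k,\qquad b_k=\mu_kY_{k+1}/Y_k,\qquad k\ge2 .
$$
Lemma \ref{l1} says that
\begin{equation}\label{ab}
a_k+b_k=\lambda+\mu_k-\alpha\quad(k\ge1),\qquad b_1>\mu Y_2/Y_1 .
\end{equation}
For $k\ge1$ put
$$
d_1=1,\qquad d_{k+1}=d_kb_k/\lambda,\qquad w_k=d_kY_k,\qquad \Pi_k=\pi_0+\dots+\pi_{k-1}.
$$
Note that $w_kb_k=w_{k+1}a_{k+1}$.

\begin{lemma}\label{l3}
For all $k\ge1$ we have $Y_1/Y_k\le\varrho^{1-k}$ and $S^{-S}\le d_k\le2\varrho^{1-k}$. For $k\ge2$ we have $S^{-S}\le d_k/d_2\le\varrho^{2-k}$. If $\lambda\le2\mu$, then also
\begin{equation}\label{key}
d_k\Pi_k\ge\pi_{k-1},\qquad k\ge1 .
\end{equation}
\end{lemma}

{\bf Proof.} Since $F$ increases and $\pi_{j+1}\ge\varrho\pi_j$, we have $\varrho Y_k\le Y_{k+1}\le Y_k$. Hence $1/S\le b_k/\lambda\le1/\varrho$ for $k\ge2$, and $b_k\ge\lambda$ for $k\ge S$. By (\ref{ab}),
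\begin{equation}\label{rec}
b_k\ge\frac{\lambda\mu_k}{a_{k+1}}=\frac{\lambda\mu_k}{\mu_{k+1}+\lambda-b_{k+1}-\alpha},
\end{equation}
with strict inequality for $k=1$. If $\alpha\ge\mu$, downward induction in (\ref{rec}) gives $b_1>\lambda$, which means $\alpha<\mu$. So in fact $\alpha<\mu$, and $1<d_2\le2/\varrho$. This proves everything except (\ref{key}).

Let $\lambda\le2\mu$ and $2\le k<S$. If $b_{k+1}\ge\lambda/2$, then (\ref{rec}) gives $b_k\ge\lambda k/(k+2)\ge\lambda/2$. By downward induction this holds for all such $k$, so
$$
d_{j+1}\ge\frac6{(j+1)(j+2)},\qquad 1\le j<S .
$$
The numbers $g_j=\Pi_{j+1}/\pi_j$ satisfy $g_0=1$ and $g_j=1+\mu_jg_{j-1}/\lambda$. By induction, $g_j\ge(j+1)(j+2)/6$ for $1\le j<S$: the case $j=1$ is clear, and the step reduces to $(j-2)(j^2+j-4)\ge0$. Thus $d_{j+1}g_j\ge1$ for $0\le j<S$. For $j\ge S$ we have $d_{j+1}\ge d_j$ and $g_j\ge g_{j-1}$. $\Box$

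\smallskip

Let $\vz=(z_0,z_1,\dots)$ be a finitely supported real vector with zero sum. Put $Z_k=\sum_{i\ge k}z_i$, and let $\vz^+$, $\vz^-$ be the positive and negative parts of $\vz$. We call $\vz$ {\it simple} if
\begin{itemize}
\item[(i)] there is $j\ge0$ such that $z_k\le0$ for $k\le j$ and $z_k\ge0$ for $k>j$;
\item[(ii)] the sequence $Z_k/\Pi_k$, $k\ge1$, is nonincreasing.
\end{itemize}
Given (i), condition (ii) is equivalent to
\begin{equation}\label{rh}
\frac{z_k^-}{\pi_k}\le\frac{z_0^-+\dots+z_{k-1}^-}{\Pi_k},\qquad 1\le k\le j ,
\end{equation}
which compares $\vz^-$ with $\pi$ in the reversed hazard rate order. For simple $\vz$ and $k\ge1$ put $P_k=\sum_{i\ge k}z_i^+=\max_{i\ge k}Z_i$. A {\it majorant} of $\vz$ is a finitely supported sequence $u$ with $Y_ku_k\ge P_k$ for all $k\ge1$. Define
\begin{align}
\Psi(u)&=\sum_{k\ge2}w_ku_k+w_1\sum_{k\ge1}(u_k-u_{k+1})^+\label{psi1}\\
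&=\sum_{k\ge1}w_ku_k+w_1\sum_{k\ge1}(u_{k+1}-u_k)^+,\label{psi2}
\end{align}
and let $V(\vz)$ be the infimum of $\Psi$ over all majorants. By (\ref{psi2}), $V(\vz)\ge\sum d_kP_k$. Hence
\begin{equation}\label{Vlow}
\|\vz\|=2P_1\le2V(\vz),\qquad \sum_{k\ge1}|Z_k|\le S^SV(\vz).
\end{equation}

\begin{lemma}\label{l4}
Let $\lambda\le2\mu$, and let $\vz$ be simple.

{\rm(a)} If $0\le h(\lambda+S\mu)\le1/2$, then $\tilde\vz=(I+hA_0)\vz$ is simple and $V(\tilde\vz)\le(1-h\alpha)V(\vz)$.

{\rm(b)} Let $R\ve_k=(1-\varepsilon_k)\ve_k+\varepsilon_k\ve_0$, where $0\le\varepsilon_k\le1$. Then $R\vz=\vz'-\vz''$, where $\vz'$, $\vz''$ are simple and $V(\vz')+V(\vz'')\le V(\vz)$.
\end{lemma}

{\bf Proof.} Let $j$ be as in (i), and let $u$ be a majorant of $\vz$.

(a) We have $\tilde z_k\le0$ for $k<j$, $\tilde z_k\ge0$ for $k>j+1$, and $\tilde z_j\le(z_j+z_{j+1})/2\le\tilde z_{j+1}$. This gives (i). The tail sums of $\tilde\vz$ are $HZ$, where
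$$
(Hx)_k=h\lambda x_{k-1}+(1-h\lambda-h\mu_k)x_k+h\mu_kx_{k+1},\qquad k\ge1,\quad x_0=0 .
$$
Since $H\Pi=\Pi$, the sequence $Z_k/\Pi_k$ is transformed by a tridiagonal stochastic matrix with diagonal entries at least $1/2$. Such a matrix preserves monotonicity, which gives (ii).

For the same reason $(HP)_k$ is nonincreasing for $k\ge2$. As $HZ\le HP$, we get $\tilde P_k\le(HP)_k$ for $k\ge2$, and $\tilde P_1\le\max((HP)_1,(HP)_2)$. By (\ref{ab}),
$$
(HP)_k\le(1-h\alpha)Y_k(Ku)_k ,
$$
where, with $h'=h/(1-h\alpha)$,
$$
(Ku)_k=u_k+h'a_k(u_{k-1}-u_k)+h'b_k(u_{k+1}-u_k).
$$
Take $(1-h\alpha)Ku$ and replace its first term by the maximum of its first two terms. Since $Y_2\le Y_1$, we obtain a majorant of $\tilde\vz$. By (\ref{psi1}), the replacement does not change $\Psi$.

It remains to check that $\Psi(Ku)\le\Psi(u)$. The first sum in (\ref{psi2}) is preserved, because $w_kb_k=w_{k+1}a_{k+1}$. The differences $v_k=u_{k+1}-u_k$ become
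$$
h'a_kv_{k-1}+(1-h'a_{k+1}-h'b_k)v_k+h'b_{k+1}v_{k+1}.
$$
Since $h'(a_k+b_k)\le1/2$ for all $k$, this map has nonnegative entries. Its column sums are at most $1$. So $\sum v_k^+$ does not increase.

(b) Let $m=\|\vz^+\|=\|\vz^-\|$; we may assume $m>0$. Write $R\vz^+={\bf x}+r\ve_0$ with $0\le{\bf x}\le\vz^+$, and put ${\bf q}=R\vz^-/m$. The distribution ${\bf q}$ is supported on $\{0,\dots,j\}$. It satisfies (\ref{rh}), because $R$ can only decrease the left side and increase the right side. Therefore
$$
\vz'={\bf x}-(m-r){\bf q},\qquad \vz''=r({\bf q}-\ve_0)
$$
are simple, and $R\vz=\vz'-\vz''$.

Note that $u_k\ge m/Y_k$ for $k\le j+1$. A majorant of $\vz'$ is given by
$$
u_k'=\frac{m-r}{Y_k}\ \ (k\le j),\qquad u_{j+1}'=u_{j+1}-\frac r{Y_{j+1}},\qquad u_k'=u_k\ \ (k>j+1).
$$
On $1\le k\le j+1$ it is nondecreasing and satisfies $u_k'\le u_k-r/Y_k$. So by (\ref{psi1})
\begin{equation}\label{gain}
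\Psi(u')\le\Psi(u)-r\sum_{k=2}^{j+1}d_k .
\end{equation}

By (\ref{rh}), $q_0+\dots+q_{k-1}\ge\Pi_k/\Pi_{j+1}$ for $k\le j+1$. Hence
$$
u_k''=\frac r{Y_k}\Bigl(1-\frac{\Pi_k}{\Pi_{j+1}}\Bigr)^+
$$
is a majorant of $\vz''$. It is nonincreasing. Indeed, for $k\le j$,
$$
\frac{Y_k}{\Pi_{j+1}-\Pi_k}=\frac{\pi_kF_k+\dots+\pi_jF_j}{\pi_k+\dots+\pi_j}+\frac{Y_{j+1}}{\pi_k+\dots+\pi_j},
$$
and both terms increase with $k$. Now (\ref{psi2}), (\ref{key}) and $d_1=1$ give
$$
\Psi(u'')=r\sum_{k=1}^{j+1}d_k-\frac r{\Pi_{j+1}}\sum_{k=1}^{j+1}d_k\Pi_k\le r\sum_{k=2}^{j+1}d_k .
$$
Adding (\ref{gain}), we obtain the claim. $\Box$

\smallskip

{\bf Proof of Theorem \ref{t3}.} By the shift property we may take $\xi_*=0$. The last assertion then follows from Theorem \ref{t1}. It suffices to prove (\ref{b1}) and (\ref{b2}) with any $\alpha\in(0,\beta_*)$ in place of $\beta_*$.

Let $\lambda\ge2\mu$. By Lemma \ref{l1}, the increments $F_i-F_{i-1}$, $i\ge2$, are proportional to $d_i$. Put
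$$
\phi_j=\frac{F_j-1}{F_2-1}=\frac{d_2+\dots+d_j}{d_2}.
$$
Then $\phi_1=0$ and $Q\phi\le-\alpha\phi$ on the states $j\ge2$. So for $n=\max(k,2)$ we have, using Lemma \ref{l3},
$$
{\sf E}_n[\phi_{\bar X(t)};\,T>t]\le\phi_ne^{-\alpha t}\le k\varrho^{1-k}e^{-\alpha t}.
$$
For $j\ge2$ we have $\phi_j\ge1$ and $j\le2S^S\phi_j$. Thus (\ref{coup}) gives both bounds.

Let $\lambda<2\mu$. The vector $\ve_k-\ve_0$ is simple. Its majorant $u_i=1/Y_i$ for $i\le k$, $u_i=0$ for $i>k$, gives
$$
V(\ve_k-\ve_0)\le d_2+\dots+d_k+Y_1/Y_k\le2k\varrho^{1-k}.
$$
Put $h=t/n$ with $n$ large. The Cauchy operator of (\ref{kolm}) over $[s,s+h]$ equals
$$
\Bigl(I+\int_s^{s+h}C(y)\,dy\Bigr)(I+hA_0)+O(h^2)
$$
in the $l_1$ operator norm, uniformly in $s$. Both factors have norm $1$, and the first has the form of $R$ in Lemma \ref{l4}. So the product of the $n$ main terms, applied to $\ve_k-\ve_0$, converges in $l_1$ to $\vp^k(t)-\vp^0(t)$.

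By Lemma \ref{l4}, this approximation is a signed sum of $2^n$ simple vectors, whose values of $V$ add up to at most $2k\varrho^{1-k}(1-h\alpha)^n$. The first inequality in (\ref{Vlow}) gives (\ref{b1}). The difference of the means is the sum of the tail sums of $\vp^k(t)-\vp^0(t)$, so the second inequality and Fatou's lemma give (\ref{b2}). $\Box$

\begin{corollary}\label{c1}
Consider a stable $M|M|S$ queue with bounded catastrophe rates $\xi_k(t)$. If $S\le3$, then always $\beta(\xi)\ge\beta(0)$. If $S\ge4$, there are numbers $0<\kappa_S^-<1<\kappa_S^+\le S$ such that $\beta(\xi)<\beta(0)$ for some $\xi$ if and only if $\kappa_S^-<\lambda/\mu<\kappa_S^+$.
\end{corollary}

{\bf Proof.} Let $\mu=1$. By Theorems \ref{t1} and \ref{t3}, a slowdown is possible if and only if $\theta<\gamma$. We first show that this is equivalent to
\begin{equation}\label{crit}
\theta<\min(\lambda,\sigma).
\end{equation}
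If $f\ne0$ and $f_0=f_1=0$, the span of $f$ and $\ve_0$ contains a nonzero function with zero mean. Its Rayleigh quotient is a weighted mean of $\lambda$ and $\cE(f)/\pi(f^2)$. Hence $\gamma\le\max(\lambda,\theta)$. As $\gamma\le\sigma$, the inequality $\theta<\gamma$ implies (\ref{crit}).

Conversely, suppose that (\ref{crit}) holds and $\gamma\le\theta$. Then $\gamma<\sigma$ is an eigenvalue of $-Q$, with an eigenfunction $f$. For $g=f-f_1$ we have
$$
\theta\pi(g^2)+(\lambda-\theta)\pi_0g_0^2\le\cE(g)=\gamma\Var_\pi g\le\theta\pi(g^2).
$$
So $f_0=f_1$, and the eigenvalue equations give $f=0$, a contradiction.

Next, the Jacobi matrix representation gives
$$
\theta=\lambda+\inf_x\Bigl(\sum_{k\ge2}\mu_kx_k^2-2\sqrt\lambda\sum_{k\ge2}\sqrt{\mu_{k+1}}\,x_kx_{k+1}\Bigr),
$$
where $x\ge0$ and $\sum_{k\ge2} x_k^2=1$. The second sum lies in $[0,\sqrt S]$. Hence $\theta$ is continuous in $\lambda$, the difference $\theta-\lambda$ is nonincreasing and positive for small $\lambda$, and $\theta-\sigma$ is nondecreasing. So (\ref{crit}) defines an open interval of values of $\lambda$, possibly empty, that is separated from zero.

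Let $S\ge4$ and $\lambda=1$. For $f_k=(k-1)^+$ and $k\ge2$ we have $-(Qf)_k=\mu_k-1\le f_k$, strictly for $k>S$. Thus $\theta<1=\lambda\le\sigma$, and the interval contains $1$.

Let $S\le3$. Then $\mu_k=S$ for $k\ge3$, and the inequality $2x_kx_{k+1}\le x_k^2+x_{k+1}^2$ gives
$$
\theta\ge\min\bigl(\sigma,\ \lambda+\mu_2-\sqrt{\lambda S}\bigr).
$$
The second number is at least $\lambda$ if $\sqrt{\lambda S}\le\mu_2$. Otherwise it exceeds $\sigma+2\mu_2-S>\sigma$. So (\ref{crit}) never holds. $\Box$

\begin{remark}
If the arrival and service rates are $\lambda c(t)$ and $\mu c(t)$ with bounded measurable $c\ge0$, the same proof gives $(\ref{b1})$ and $(\ref{b2})$ with $\beta_*\int_0^tc$ in place of $\beta_*t$. For an $M_t|M_t|S$ queue with non-proportional $\lambda(t)$ and $\mu(t)$, we have found the worst case only under the condition of Theorem \ref{t2}.
\end{remark}

\section{Examples}

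{\bf Example 1.} Let $S=100$, $\lambda=20$, $\mu=1$. The bound of \cite{z95} for birth-death processes, with geometric weights of ratio $\delta=S/(S-1)$, gives
$$
\gamma\ge\inf_{k\ge0}\bigl(\lambda+\mu_{k+1}-\delta\lambda-\mu_k/\delta\bigr)\ge1-\frac{20}{99}>0.79 .
$$
On the other hand, $\pi_k/\pi_0\ge\lambda^k/k!$, and the indicator of $\{k\ge2\}$ in (\ref{gt}) gives
$$
\theta\le\frac{\lambda^2}{e^\lambda-1-\lambda}<10^{-6}.
$$
So a sufficiently large catastrophe rate in state $1$ lowers the decay parameter from more than $0.79$ to less than $10^{-6}$.

With the same weights, Theorem 1 of \cite{zkk} would give $\beta(\xi)>0.79$ for all $\xi$. The reason for the discrepancy is that catastrophes contribute
$$
-\xi_iZ_i+\sum_{j>i}(\xi_{j-1}-\xi_j)Z_j
$$
to $dZ_i/dt$, and the logarithmic norm in \cite{zkk} accounts only for the first term. The omitted sum vanishes when $\xi_k$ does not depend on $k\ge1$.

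\smallskip

{\bf Example 2.} Formula (\ref{main}) does not extend to time-dependent catastrophes for all birth-death processes. Consider the states $\{0,1,2,3\}$ with
$$
(\lambda_0,\lambda_1,\lambda_2)=(420,20,21),\qquad(\mu_1,\mu_2,\mu_3)=(1,840,441).
$$
For $f=(-20,0,1,21)$ and ${\bf y}=(-2,0,1,1)$ we have $Qf=-420f$, $A_0{\bf y}=-420{\bf y}$ and $f\cdot{\bf y}=62$. The vector $f$ changes sign once, so $\gamma=420$. It vanishes in state $1$ and is positive above it, so $\theta=420$. By Theorem \ref{t1}, no constant catastrophe rates slow this process down.

Let $\xi_1=\xi_3=0$. Let $\xi_2(t)$ be periodic, equal to $n$ for a time $1/21$ and then to $0$ for a time $s$. Denote by $U_n$ the Cauchy operator of the first phase, acting on vectors with zero sum. Start from $\vz(0)={\bf y}$. In the first phase $|z_2(t)|\le e^{-nt}+O(1/n)$. By (\ref{B}), as $n\to\infty$ the pair $(z_1,z_3)$ tends to the solution of
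$$
z_1'=-441z_1-420z_3,\qquad z_3'=-441z_3,\qquad z_1(0)=0,\quad z_3(0)=1 .
$$
Hence $U_n{\bf y}\to e^{-21}(19,-20,0,1)$.

For any $\vz$ with zero sum, $e^{420s}e^{sA_0}\vz\to(f\cdot\vz){\bf y}/62$ as $s\to\infty$. So the monodromy operator, multiplied by $e^{420(s+1/21)}$, tends to an operator of rank one with the eigenvalue $e^{20}(f\cdot U_n{\bf y})/62$. As $n\to\infty$, this eigenvalue tends to
$$
-\frac{359}{62\,e}<-2 .
$$
Choosing first $n$ and then $s$ large, we obtain $\beta(\xi)<420=\min(\gamma,\theta)$.

\end{document}
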